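# The Cost of Merging Data and Regularizer Gradients in Penalized Least-Squares Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum methods for penalized least squares use the gradient of the whole cost function. The relaxed linearized augmented Lagrangian method (LALM) of Nien and Fessler keeps the data and regularizer gradients apart. This paper measures what is lost by merging them. Suppose that the quadratic data term has curvature at most $L$, the convex regularizer has curvature at most $\ell$, and a minimizer lies within distance $R$. We consider deterministic methods that evaluate the total cost and gradient $K$ times, in unrestricted dimension. We prove that their minimax cost error is $(\frac12+o(1))LR^2/K^2$ whenever $\ell/L\to0$ and $\ell K^2/L\to\infty$. Earlier results placed the constant between $1/8$ and $1$. With an added Tikhonov term of weight $\mu$, the same construction separates relaxed LALM from all such methods. When $\mu\ll\ell\ll\sqrt{\mu L}$, relaxed LALM with one subset and suitable fixed parameters has a worst-case linear convergence exponent at least $\sqrt2-o(1)$ times theirs.

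**Index Terms.** Statistical image reconstruction, oracle complexity, momentum, augmented Lagrangian, relaxation.

## I. Introduction

Statistical reconstruction in X-ray computed tomography (CT) often minimizes the sum of a quadratic data term and a smooth edge-preserving regularizer. Each data gradient needs a forward and a back-projection, so constant factors in the iteration count matter. The data term often supplies most of the curvature, which makes the cost function nearly quadratic.

Nien and Fessler [1] introduced a relaxed LALM that over-relaxes the data term while leaving the regularizer step unchanged. In their experiments it ran about twice as fast as unrelaxed LALM. It also outperformed momentum methods [2], including the optimized gradient method (OGM) [3]. Those competitors add the two gradients before using them. This raises two questions. How much faster can a method of that kind become on nearly quadratic problems? Can it catch up with relaxed LALM?

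Existing theory settles the two extremes. For quadratics of curvature $L$, the optimal error after $K$ gradients is asymptotic to $LR^2/(8K^2)$ [4]. For general $L$-smooth convex functions it is asymptotic to $LR^2/K^2$, by OGM and Drori's lower bound [5]. Optimal rates are also known for general strongly convex problems [6], [7] and for general problems with a proximal term [8], [9]. The non-quadratic examples behind these results fit our class only at curvature $\ell$, so they say little when $\ell\ll L$. Accelerated splitting methods [10] assume separate access to the terms. Pasechnyuk-Vilensky and Takáč [11] determine the first-order sensitivity of fixed-coefficient Chebyshev methods to Hessian variation, rather than a minimax error over nonlinear functions. To our knowledge, the best available bounds on the constant for $\ell\ll L$ were $1/8$ and $1$.

This paper shows that, for deterministic methods, the constant is $1/2$ throughout the range $L/K^2\ll\ell\ll L$. A weak regularizer therefore doubles the iteration count of the quadratic case, and OGM can be sped up by exactly $\sqrt2$ in this limit. In a strongly convex regime, we also prove that relaxed LALM is faster in the worst case than every deterministic method that merges the gradients.

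Our lower bounds use the classical quadratic chain [12], the resisting-oracle argument as presented in [6], [13], and smoothing of a maximum as in [14]. The new ingredient is a cancellation. Each of the two gradients reveals distant parts of the chain, but their sum does not.

Section II gives the lower bound and a matching algorithm. Section III makes the comparison with relaxed LALM, and Section IV discusses limitations. The supplementary material at the end contains the proofs.

## II. Total-gradient methods

Let $\mathcal F(L,\ell,\mu)$ be the set of functions
$$F(x)=\tfrac12\|Ax-y\|^2+\psi(x)+\tfrac\mu2\|x\|^2 \tag{1}$$
on Euclidean spaces of any finite dimension, where $\|A\|^2\le L$ and $\psi$ is convex with $\ell$-Lipschitz gradient. Statistical weights are absorbed into $A$ and $y$. Unless stated otherwise, $L,\ell>0$. In this section $\mu=0$.

### A. Preliminaries

A *total-gradient method* is a deterministic procedure that chooses $K$ points adaptively, receives $F$ and $\nabla F$ at each, and returns a point $x_{\rm out}$. It may know $L,\ell,\mu,R,K$ and the dimension. Its memory and computation are unlimited, and its points need not lie in the span of earlier gradients. Examples include fast gradient methods and OGM. Nonlinear conjugate gradient and quasi-Newton methods also qualify when their line-search evaluations are counted.

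Define the minimax error
$$\mathcal E_K=\inf_{\text{methods}}\ \sup_F\ \big[F(x_{\rm out})-F(\hat x)\big],$$
where $F$ ranges over members of $\mathcal F(L,\ell,0)$ that have a minimizer $\hat x$ with $\|\hat x\|\le R$.

### B. A lower bound

**Theorem 1.** *For all integers $K\ge1$ and $J\ge2$,*
$$\mathcal E_K\ \ge\ \Big(1-\frac{6+\ln J}{J}\Big)\frac{LR^2}{2\big[(K+J)^2+5J^3L/(4\ell)\big]}. \tag{2}$$

*Proof.* See Section S-I. ∎

Letting $K\to\infty$ and then $J\to\infty$ gives $\liminf K^2\mathcal E_K\ge LR^2/2$ for every fixed $\ell>0$. This is four times the value for $\ell=0$.

The example cuts a quadratic chain into $J$ cells and removes from the data term the stiffness between the cell endpoints. At endpoints that the method has not reached, the regularizer restores exactly the missing force. Near the solution it follows an affine branch instead, which allows a larger cost error at a given distance.

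### C. A matching algorithm

Algorithm 1 modifies OGM by mixing its momentum variable $z$ with a slow running average $a$. This permits almost twice the OGM step in the $z$-update.

> **Algorithm 1:** Gradient method with averaged momentum.
>
> **Input:** $0<\beta\le1/4$ and an integer $K>1/\beta$.
>
> Set $\theta=(1+\beta)/2$, $M=(1+\beta)^3L/4$, $K_0=\lfloor1/\beta\rfloor$ and $t_0=1$.
>
> From the origin, run $K_0$ steps of the fast gradient method [15] with step $1/(L+\ell)$. Assign the result to $x^{(0)}$, $z^{(0)}$ and $a^{(0)}$.
>
> For $k=0,\dots,K-K_0-1$:
> $$\begin{aligned}
> w^{(k)}&=\theta z^{(k)}+(1-\theta)a^{(k)}\\
> q^{(k)}&=(1-1/t_k)\,x^{(k)}+w^{(k)}/t_k\\
> z^{(k+1)}&=z^{(k)}-(t_k/M)\nabla F(q^{(k)})\\
> x^{(k+1)}&=q^{(k)}+(\theta/t_k)\big(z^{(k+1)}-a^{(k)}\big)\\
> a^{(k+1)}&=a^{(k)}+\beta\big(z^{(k+1)}-a^{(k)}\big)\\
> t_{k+1}&=\tfrac12\big(1+\sqrt{1+4t_k^2}\big).
> \end{aligned}$$
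>
> **Output:** $x_{\rm out}=x^{(K-K_0)}$.

**Theorem 2.** *Let $0<\beta\le1/4$, $K>1/\beta$ and $\ell\le\beta^3L$. If $F\in\mathcal F(L,\ell,0)$ has a minimizer with $\|\hat x\|\le R$, then Algorithm 1 satisfies*
$$F(x_{\rm out})-F(\hat x)\le\frac{(1+14\beta)LR^2}{2(K+1-1/\beta)^2}. \tag{3}$$

*Proof.* See Section S-II. ∎

Theorems 1 and 2 have the same leading constant. The next result also locates the regularizer strength at which the quadratic constant is lost.

**Corollary 1.** *Along any sequence of parameters with $K\to\infty$,*
$$\frac{K^2\mathcal E_K}{LR^2}\to
\begin{cases}
1/8, & \text{if } \ell K^2/L\to0,\\
1/2, & \text{if } \ell K^2/L\to\infty \text{ and } \ell/L\to0.
\end{cases}$$

*Proof.* For the second case, take $J=\lceil(\ell K^2/L)^{1/4}\rceil$ in (2) and $\beta=(\ell/L)^{1/3}$ in (3). Then $J\to\infty$ and $\beta K\to\infty$, while $J/K$, $J^3L/(\ell K^2)$ and $\beta$ tend to zero. Section S-II treats the first case. ∎

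## III. Comparison with relaxed LALM

The CT experiments in [1] measure distance to the solution. We now use that criterion, with $\mu>0$.

### A. A limit for total-gradient methods

**Theorem 3.** *Suppose that $0<\mu\le\ell\le L$ and $\eta=(\mu/\ell)^{1/4}\le1/16$. Put*
$$\delta=\frac{1}{1-6\eta}\sqrt{\frac{2\mu}{L}}.$$
*There is a constant $c=c(L,\ell,\mu)>0$ with the following property. For every $K$ and every total-gradient method, some $F\in\mathcal F(L,\ell,\mu)$ with $\|\hat x\|\le R$ has*
$$\|x_{\rm out}-\hat x\|\ge cRe^{-\delta K}.$$

*Proof.* See Section S-I. ∎

The classical quadratic bound [12] excludes only exponents above approximately $2\sqrt{\mu/L}$. Theorem 3 lowers the coefficient from $2$ to $\sqrt2+o(1)$ as $\mu/\ell\to0$, however small $\ell/L$ is.

### B. The rate of relaxed LALM

Consider minimizing $\frac12\|Ax-y\|^2+\psi(x)+\phi(x)$, where $\phi$ is closed, proper and $\mu$-strongly convex. This includes (1), with or without a box constraint. With majorizers $LI$ and $\ell I$, relaxed LALM [1, Eqn. 33] reads
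$$\begin{aligned}
\gamma&=(\rho-1)g+\rho h,\\
0&\in\partial\phi(x^+)+\nabla\psi(x)+\ell(x^+-x)+\rho Lx^+-\gamma,\\
\zeta&=A'(Ax^+-y),\\
g^+&=g+\tfrac{\alpha\rho}{1+\rho}(\zeta-g),\\
h^+&=\alpha(Lx^+-\zeta)+(1-\alpha)h.
\end{aligned} \tag{4}$$
It starts from $g^{(0)}=A'(Ax^{(0)}-y)$ and $h^{(0)}=Lx^{(0)}-g^{(0)}$.

**Theorem 4.** *Let $0<\mu\le L$ and $\ell\ge0$. Choose $\rho>0$ with $\rho^2L+2\rho\ell=\mu$, and let $\alpha=1+1/(1+2\rho)$. Then (4) satisfies*
$$\|x^{(K)}-\hat x\|\le C(1+2\rho)^{-K}\|x^{(0)}-\hat x\|,$$
*where $C$ depends only on $L,\ell,\mu$.*

*Proof.* See Section S-II. ∎

The proof combines the redundant variable of [1] with a contraction argument of the kind familiar from Peaceman–Rachford splitting [16]. If $\ell^2/(\mu L)\to0$, then $\rho\sim\sqrt{\mu/L}$. Theorems 3 and 4 therefore give the following separation.

**Corollary 2.** *If $\mu/\ell\to0$ and $\ell^2/(\mu L)\to0$, then $\ln(1+2\rho)/\delta\to\sqrt2$. In this regime, the worst-case convergence exponent of (4) on $\mathcal F(L,\ell,\mu)$, with the parameters of Theorem 4, is at least $\sqrt2-o(1)$ times that of any total-gradient method.*

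Iteration (4) evaluates each gradient once per iteration, and at the same points. Its only extra information is the two summands of the gradient.

If $\psi$ is instead absorbed into $\phi$, the image update requires an inner solve but no further projections. Theorem 4 then applies with $\ell=0$, so the separation in projection counts needs only $\mu\ll\ell\le L$.

## IV. Discussion and conclusions

For $L/K^2\ll\ell\ll L$, the best total-gradient method is asymptotically $\sqrt2$ times as fast as the OGM guarantee and half as fast as the best method for quadratics. In the regime of Corollary 2, no choice of momentum or memory lets a total-gradient method match relaxed LALM.

These are worst-case statements about deterministic methods in high dimension. The error terms are not optimized and become small only at large parameter ratios. The hard instances are not CT systems, and ordered subsets are not analyzed, so the results do not predict speed-ups on a particular scan. We leave open the exact constant at a fixed positive value of $\ell/L$ or $\ell K^2/L$, as well as the case of randomized methods.

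# Supplementary material

We write $\|x\|_H^2=x'Hx$ and $D_F(x,z)=F(x)-F(z)-\langle\nabla F(z),x-z\rangle$.

## S-I. Proofs of the lower bounds

### A. Preliminaries

Let $V_i\subset\mathbb R^d$ be the span of the first $i$ coordinate vectors, with $V_0=\{0\}$. Call $F$ a *zero-chain* if $\nabla F(V_i)\subset V_{i+1}$ for $0\le i<d$. The first lemma is the standard reduction [6], [13].

**Lemma 1.** *Let $F\in\mathcal F(L,\ell,\mu)$ be a zero-chain on $\mathbb R^d$, $d>K$, with minimizer $\hat x$. For every total-gradient method, there is a function in the same class, with a minimizer of norm $\|\hat x\|$, on which the cost error and the distance to that minimizer are at least $\inf_{V_K}F-F(\hat x)$ and $\operatorname{dist}(\hat x,V_K)$, respectively.*

*Proof.* Let $F_0=F-\frac\mu2\|\cdot\|^2$. Let $U$ have orthonormal columns $u_1,\dots,u_d\in\mathbb R^{d+K+1}$. The function $F_U(x)=F_0(U'x)+\frac\mu2\|x\|^2$ belongs to the class and is minimized at $U\hat x$.

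After the $i$th query, choose $u_i$ orthogonal to all queries so far and to the earlier columns. After the output, choose the remaining columns orthogonal to it as well. Then $U'$ maps the $i$th query into $V_{i-1}$. By the zero-chain property, the answer depends only on $u_1,\dots,u_i$, so the construction is consistent.

Finally, $U'x_{\rm out}\in V_K$. The claims follow from $F_U(x)\ge F(U'x)$ and $\|x-U\hat x\|\ge\|U'x-\hat x\|$. ∎

The next lemma supplies the regularizer for one cell.

**Lemma 2.** *Let $0<\nu<1$ and $p^2/(2(1-\nu)^2)\le e\le1$. There is a convex function $\lambda:\mathbb R^2\to\mathbb R$ with $(1/\nu)$-Lipschitz gradient such that*
$$\nabla\lambda(u,0)=(u,0)\ \text{ for all }u\in\mathbb R,\qquad \nabla\lambda(0,1)=(p,e).$$

*Proof.* Define
$$Q(u,v)=\frac{u^2}{2(1-\nu)},\qquad P(u,v)=pu+ev-\frac{(1-\nu)p^2}{2},$$
and let $\lambda$ be the Moreau envelope of $\max\{Q,P\}$ with parameter $\nu$. It is convex with $(1/\nu)$-Lipschitz gradient. Moreover, $\nabla\lambda(z)=g$ exactly when $g$ is a subgradient of $\max\{Q,P\}$ at $z-\nu g$.

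At $((1-\nu)u,0)$ we have $Q-P=(1-\nu)(u-p)^2/2\ge0$ and $\nabla Q=(u,0)$. This gives the first identity. At $(-\nu p,1-\nu e)$ we have
$$P-Q=e(1-\nu e)-\frac{p^2}{2(1-\nu)}\ge0,$$
which gives the second. ∎

### B. Main results

Both lower bounds follow from one construction.

**Lemma 3.** *Let $\mu\ge0$, $0<r\le1$ and $0<\nu<1$. Let $n,J$ be positive integers with $Jn>K$. Put*
$$s=\frac{L}{4n},\qquad m=\frac{5s}{\nu r\ell},\qquad S=(n+m)\sum_{j=1}^Jr^{2j-2}.$$
*Suppose that $p_1,\dots,p_{J+1}\in[0,1]$ satisfy*
$$p_j-r^2p_{j+1}\ \ge\ \frac{p_j^2}{2(1-\nu)^2}+\frac{\mu(n+m)}{s},\qquad 1\le j\le J. \tag{5}$$
*Then, for every total-gradient method, some $F\in\mathcal F(L,\ell,\mu)$ has a minimizer with $\|\hat x\|\le R$ such that*
$$F(x_{\rm out})-F(\hat x)\ge\frac{R^2}{S}(1-\nu)\,s\,r^{2J+1}p_{J+1},\qquad
\|x_{\rm out}-\hat x\|\ge\frac{R\,r^J}{\sqrt S}. \tag{6}$$

*Proof.* The variables are $x_1,\dots,x_{Jn}$, and $x_0=1$ is a constant. Cell $j$ consists of the indices $(j-1)n<i\le jn$. For $0\le j\le J$, write $\xi_j=x_{jn}$ and $\sigma_j=\xi_j/r^j$. We use the norm
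$$\|x\|^2=\sum_{i=1}^{Jn}x_i^2+m\sum_{j=1}^J\xi_j^2$$
and its inner product. Rescaling the endpoint coordinates makes this the standard norm and preserves every $V_i$.

*Step 1: the data term.* Define
$$\begin{aligned}
f(x)&=\frac L8\sum_{j=1}^J\ \sum_{i\in\text{cell }j}\Big(x_{i-1}-x_i-\frac{\xi_{j-1}-\xi_j}{n}\Big)^2\\
&=\frac L8\sum_{i=1}^{Jn}(x_{i-1}-x_i)^2-\frac s2\sum_{j=1}^J(\xi_{j-1}-\xi_j)^2.
\end{aligned} \tag{7}$$
The difference operator has norm at most $2$, and subtracting cell means is an orthogonal projection. Hence $f=\frac12\|Ax-y\|^2$ with $\|A\|^2\le L$.

For $1\le j\le J$, let $b_j$ be the vector with entries $(1-|i-jn|/n)_+$. Its differences are constant on each cell, so $f$ is invariant under translation along $b_j$.

*Step 2: the intended minimizer.* Fix $\xi_j=r^j$ for all $j$, and let $\hat x$ minimize $f+\frac\mu2\|\cdot\|^2$ over the remaining coordinates. By the second line of (7), this problem is strictly convex. Clipping the free entries of cell $j$ to $[0,r^{j-1}]$ cannot increase its cost. Therefore $0\le\hat x_i\le r^{j-1}$ on cell $j$.

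It follows that $\|\hat x\|^2\le S$. The entries of $b_j$ sum to at most $n$, so also
$$0\le c_j:=\frac{\mu\langle\hat x,b_j\rangle}{s\,r^{j-1}}\le\frac{\mu(n+m)}{s}.$$

*Step 3: the regularizer.* Put $e_j=p_j-r^2p_{j+1}-c_j$. By (5), Lemma 2 applies to $(p_j,e_j)$ and gives a function $\lambda_j$. Define the convex function
$$\psi(x)=s\sum_{j=1}^Jr^{2j-1}\lambda_j(\sigma_{j-1}-\sigma_j,\ \sigma_j)+\frac{s\,r^{2J+1}p_{J+1}}{2\nu}(\sigma_J-1+\nu)_+^2. \tag{8}$$
Consider an increment $\Delta$ with endpoint entries $h_1,\dots,h_J$, and put $h_0=0$. Then
$$D_\psi(x+\Delta,x)\le\frac{s}{2\nu r}\Big(\sum_{j=1}^J\big[(rh_{j-1}-h_j)^2+h_j^2\big]+h_J^2\Big)
\le\frac{5s}{2\nu r}\sum_{j=1}^Jh_j^2\le\frac\ell2\|\Delta\|^2.$$
For a convex function, this bound implies that the gradient is $\ell$-Lipschitz [12, Theorem 2.1.5]. Thus $F=f+\psi+\frac\mu2\|\cdot\|^2$ belongs to $\mathcal F(L,\ell,\mu)$.

*Step 4: optimality of $\hat x$.* The regularizer depends only on the endpoints. Hence the derivatives of $F$ in all other coordinates vanish at $\hat x$. At $\hat x$ every $\sigma_j$ equals $1$, so the derivative along $b_j$ is
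$$s\,r^{j-1}\big(-p_j+e_j+r^2p_{j+1}+c_j\big)=0.$$
For $j=J$, the term $r^2p_{J+1}$ comes from the last summand of (8). These directions span the space, so $\hat x$ minimizes $F$.

*Step 5: cancellation.* Let $x\in V_i$, and consider an endpoint with $jn>i$. Then $\sigma_j=0$, and also $\sigma_{j+1}=0$ if $j<J$. By Lemma 2, only the $j$th cell in (8) contributes to the derivative in $\xi_j$, and
$$\frac{\partial\psi}{\partial\xi_j}=-s\,r^{j-1}\sigma_{j-1}=-s\,\xi_{j-1}.$$
The last term of (7) has derivative $+s\,\xi_{j-1}$, so the two cancel. What remains of $F$ is a nearest-neighbor quadratic and a diagonal quadratic. Their derivatives vanish beyond coordinate $i+1$. Hence $F$ is a zero-chain.

*Step 6: the error.* If $x\in V_K$, then $\sigma_J=0$, so $\|x-\hat x\|\ge r^J$. The gap $F(x)-F(\hat x)$ equals $D_F(x,\hat x)$, which is the sum of the nonnegative divergences of the convex summands of $F$. The last summand of (8) alone contributes $(1-\nu/2)\,s\,r^{2J+1}p_{J+1}$.

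Replace $F(x)$ by $a^2F(x/a)$ with $a=R/\sqrt S$. This preserves the class and the zero-chain property. Lemma 1 now gives (6). ∎

*Proof of Theorem 1.* Take $\mu=0$, $r=1$, $\nu=1/J$ and $n=\lceil(K+1)/J\rceil$, so that $K<Jn\le K+J$. Define
$$\omega_1=\tfrac12,\qquad \omega_{j+1}=\omega_j-\omega_j^2,\qquad p_j=2(1-\nu)^2\omega_j.$$
Then $p_j\in[0,1]$, and (5) holds with equality.

We have $1/\omega_{j+1}-1/\omega_j=1/(1-\omega_j)\ge1$, so $\omega_j\le1/(j+1)$. The same increment is therefore at most $1+1/j$, which gives $1/\omega_{J+1}\le J+3+\ln J$.

Since $S=J(n+m)$ and $nm=5JL/(4\ell)$, the first bound in (6) equals
$$(1-1/J)^3\,J\omega_{J+1}\,\frac{LR^2}{2\big[(Jn)^2+5J^3L/(4\ell)\big]}.$$
Finally, $(1-1/J)^3J/(J+3+\ln J)\ge1-(6+\ln J)/J$. ∎

*Proof of Theorem 3.* Take $r=e^{-\eta}$, $\nu=\eta$ and
$$n=\Big\lfloor\eta(1-4\eta)\sqrt{L/(2\mu)}\Big\rfloor.$$
Because $\eta^2\sqrt{L/\mu}=\sqrt{L/\ell}\ge1$, we have $n\ge\eta(1-6\eta)\sqrt{L/(2\mu)}=\eta/\delta>0$. Put $J=\lfloor K/n\rfloor+1$, and let every $p_j$ equal $p=(1-r^2)(1-\eta)^2$.

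Using $1-r^2\ge2\eta(1-\eta)$, we obtain
$$(1-r^2)p-\frac{p^2}{2(1-\eta)^2}=\frac{(1-r^2)^2(1-\eta)^2}{2}\ge2\eta^2(1-4\eta).$$
For $\eta\le1/16$ we have $(1-4\eta)^2\le1-7\eta$ and $5e^\eta\le6$. Hence
$$\frac{\mu(n+m)}{s}=\frac{4\mu n^2}{L}+5\eta^3e^\eta\le2\eta^2(1-7\eta)+6\eta^3=2\eta^2(1-4\eta).$$
This verifies (5). Now $S\le(n+m)/(1-r^2)$, a bound independent of $K$, and $r^J\ge e^{-\eta}e^{-\delta K}$. The second bound in (6) completes the proof. ∎

## S-II. Proofs of the upper bounds

Put $H=A'A$. Every $F\in\mathcal F(L,\ell,0)$ satisfies
$$\tfrac12\|x-z\|_H^2\le D_F(x,z)\le\tfrac12\|x-z\|_{H+\ell I}^2. \tag{9}$$

### A. Proof of Theorem 2

We use two facts about the fast gradient method from [15, Lemma 4.1 and Theorem 4.4]. After $K_0$ steps its cost error is at most $2(L+\ell)R^2/(K_0+1)^2$. Its iterates are convex combinations of points within distance $R$ of $\hat x$. Together with (9), these give
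$$\|z^{(0)}-\hat x\|\le R,\qquad \|z^{(0)}-\hat x\|_H^2\le4(L+\ell)\beta^2R^2. \tag{10}$$

The main loop commutes with translations, so assume $\hat x=0$ and $F(\hat x)=0$. Put $b=1-\beta$, $t_{-1}=0$, $a^{(-1)}=a^{(0)}$ and $d^{(k)}=z^{(k)}-a^{(k-1)}$. Then $d^{(0)}=0$ and
$$a^{(k)}-a^{(k-1)}=\beta d^{(k)},\qquad z^{(k)}=a^{(k)}+b\,d^{(k)},\qquad z^{(k+1)}=a^{(k)}+d^{(k+1)}. \tag{11}$$

Write $t=t_k$ and $q=q^{(k)}$, and recall that $t^2-t=t_{k-1}^2$. Expanding $F$ about $q$ at the points $x^{(k+1)}$, $x^{(k)}$ and $0$ gives the identity
$$\begin{aligned}
t_k^2F(x^{(k+1)})-t_{k-1}^2F(x^{(k)})={}&t\big\langle\nabla F(q),\,w^{(k)}+\theta d^{(k+1)}\big\rangle+t^2D_F(x^{(k+1)},q)\\
&-\big[(t^2-t)D_F(x^{(k)},q)+tD_F(0,q)\big].
\end{aligned} \tag{12}$$
We treat the three terms in turn.

By (11), $z^{(k+1)}-z^{(k)}=d^{(k+1)}-b\,d^{(k)}$ and
$$w^{(k)}+\theta d^{(k+1)}=\tfrac12\big(z^{(k)}+z^{(k+1)}\big)+\tfrac\beta2\big(d^{(k+1)}+b\,d^{(k)}\big).$$
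Since $t\nabla F(q)=-M(z^{(k+1)}-z^{(k)})$, twice the first term equals
$$M\big(\|z^{(k)}\|^2-\|z^{(k+1)}\|^2\big)-M\beta\big(\|d^{(k+1)}\|^2-b^2\|d^{(k)}\|^2\big).$$

By (9), twice the second term is at most $\theta^2\|d^{(k+1)}\|_{H+\ell I}^2$.

For the third term, note that $w^{(k)}/t=(1-1/t)(q-x^{(k)})+q/t$. Convexity of $\|\cdot\|_H^2$ and (9) show that twice the bracket in (12) is at least $\|w^{(k)}\|_H^2$. Put $\bar\theta=\theta-\beta^2/2\in[\frac12,\frac58]$. Then $w^{(k)}=\frac12(a^{(k)}+a^{(k-1)})+\bar\theta d^{(k)}$, and so
$$\|w^{(k)}\|_H^2\ge\bar\theta^2\|d^{(k)}\|_H^2+\frac{\bar\theta}{\beta}\big(\|a^{(k)}\|_H^2-\|a^{(k-1)}\|_H^2\big).$$

Let $N=K-K_0$. Summing (12) over $0\le k<N$ gives
$$\begin{aligned}
2t_{N-1}^2F(x^{(N)})\le{}&M\|z^{(0)}\|^2+\frac{\bar\theta}{\beta}\|z^{(0)}\|_H^2\\
&+\big[(\theta^2-\bar\theta^2)L+\theta^2\ell-M\beta^2(2-\beta)\big]\sum_{k=1}^{N-1}\|d^{(k)}\|^2\\
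&+\big[\theta^2\ell-M\beta\big]\|d^{(N)}\|^2\\
&+\Big[\theta^2\|d^{(N)}\|_H^2-M\|z^{(N)}\|^2-\frac{\bar\theta}{\beta}\|a^{(N-1)}\|_H^2\Big].
\end{aligned}$$

All three brackets are nonpositive. For the first, use $\theta^2-\bar\theta^2\le\theta\beta^2$ and $\ell\le\beta^3L$. The claim then reduces to $2+\beta+\beta^2\le(1+\beta)^2(2-\beta)=2+3\beta-\beta^3$, which holds. The second follows from $M\ge\theta^2L$. For the third, use
$$\|d^{(N)}\|_H^2\le(1+\beta)L\|z^{(N)}\|^2+\frac{1+\beta}{\beta}\|a^{(N-1)}\|_H^2,$$
together with $\theta^2(1+\beta)L=M$ and $\theta^2(1+\beta)\le125/256<\bar\theta$.

Finally, $t_{N-1}\ge(N+1)/2$ and $\ell\le L/64$. With (10), this yields
$$F(x^{(N)})\le\Big[(1+\beta)^3+\frac{325}{32}\beta\Big]\frac{LR^2}{2(N+1)^2}\le\frac{(1+14\beta)LR^2}{2(K+1-1/\beta)^2}.\qquad∎$$

### B. The first case of Corollary 1

For the lower bound, take the zero-chain $\frac L8\sum_{i=1}^{K+1}(x_{i-1}-x_i)^2$ with $x_0=1$ and the standard norm. Its minimizer has squared norm $K+1$, and its gap on $V_K$ is at least $L/(8(K+1))$. Scaling and Lemma 1 give $\mathcal E_K\ge LR^2/(8(K+1)^2)$.

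For the upper bound, let $\tau=\ell K^2/L\le1/8$ and $\bar L=(1+\tau)L$. From $x^{(-1)}=x^{(0)}=0$, run the Chebyshev iteration
$$(2k+3)x^{(k+1)}=(4k+2)x^{(k)}-(2k-1)x^{(k-1)}-\frac{4(2k+1)}{\bar L}\nabla F(x^{(k)}).$$
Put $u_k=(2k+1)(x^{(k)}-\hat x)$ and $\Theta=\arcsin\sqrt{H/\bar L}$. Then
$$u_{k+1}-2\cos(2\Theta)u_k+u_{k-1}=-\epsilon_k,\qquad \|\epsilon_k\|\le(4\ell/L)\|u_k\|.$$
With quotients extended by continuity, the solution is
$$u_k=-\frac{\sin((2k+1)\Theta)}{\sin\Theta}\,\hat x-\sum_{i=0}^{k-1}\frac{\sin(2(k-i)\Theta)}{\sin2\Theta}\,\epsilon_i. \tag{13}$$
Thus $B=\max_{0\le k\le K}\|u_k\|$ satisfies $B\le(2K+1)R+4\tau B$, which gives $B\le2(2K+1)R\le6KR$.

Multiply (13) by $\sin\Theta$ and use $\cos^2\Theta\succeq\frac{\tau}{1+\tau}I$. We obtain $\|u_K\|_H\le\sqrt{\bar L}\,R\,\big(1+12\sqrt{\tau(1+\tau)}\big)$. By (9),
$$\frac{K^2\mathcal E_K}{LR^2}\le\frac{1+\tau}{8}\Big(1+12\sqrt{\tau(1+\tau)}\Big)^2+2\tau,$$
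which tends to $1/8$ as $\tau\to0$. ∎

### C. Proof of Theorem 4

Put $r=1/(1+2\rho)$ and $G=LI-H$, and note that $\rho\le1$. Iteration (4) has the fixed point $\hat x$, $\hat g=A'(A\hat x-y)$, $\hat h=L\hat x-\hat g$. A tilde denotes the deviation from this fixed point.

Our parameters satisfy $\alpha=2(1+\rho)r$ and $\alpha\rho/(1+\rho)=1-r$. Hence $\tilde g=A'u$ and $\tilde h=G^{1/2}v$, where $u^{(0)}=A\tilde x^{(0)}$, $v^{(0)}=G^{1/2}\tilde x^{(0)}$ and
$$u^+=r\big(u+2\rho A\tilde x^+\big),\qquad v^+=r\big(-v+2(1+\rho)G^{1/2}\tilde x^+\big).$$
Define
$$W=\frac{1-\rho}{4\rho}\|u\|^2+\frac{\rho}{4(1+\rho)}\|v\|^2+\frac{\ell r}{2}\|\tilde x\|^2.$$
Expanding the squares and using $(1-\rho)H+(1+\rho)G\preceq(1+\rho)LI$ gives
$$r^{-2}W^+-W\le-\langle\tilde\gamma,\tilde x^+\rangle+\Big(\rho(1+\rho)L+\frac{\ell}{2r}\Big)\|\tilde x^+\|^2-\frac{\ell r}{2}\|\tilde x\|^2. \tag{14}$$

The map $x\mapsto\ell x-\nabla\psi(x)$ is $\ell$-Lipschitz, and $\partial\phi$ is $\mu$-strongly monotone. The image update in (4) therefore implies
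$$\langle\tilde\gamma,\tilde x^+\rangle\ge(\mu+\rho L+\ell)\|\tilde x^+\|^2-\ell\|\tilde x\|\,\|\tilde x^+\|. \tag{15}$$
Insert (15) into (14) and use $2\|\tilde x\|\|\tilde x^+\|\le r\|\tilde x\|^2+\|\tilde x^+\|^2/r$. The result is
$$r^{-2}W^+-W\le(\rho^2L+2\rho\ell-\mu)\|\tilde x^+\|^2=0.$$

Thus $W^{(k)}\le r^{2k}W^{(0)}$. The initialization gives $W^{(0)}\le C_1\|\tilde x^{(0)}\|^2$, and (15) gives $\mu\|\tilde x^+\|\le\|\tilde\gamma\|+\ell\|\tilde x\|\le C_2\sqrt W$. Both constants depend only on $L,\ell,\mu$, which proves the theorem. ∎
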